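\documentclass[11pt,journal,letterpaper,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\title{Discrete Sampling: Hardness of Orthogonal Interpolation in Two Dimensions and of Nearly Orthogonal Interpolation in One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $k$ columns of a discrete Fourier matrix, one would like to choose $k$ rows so that the submatrix is unitary up to scaling, or as nearly so as possible. For the one-dimensional transform of prime power length, the exact problem is known to be solvable in polynomial time. We prove that for the two-dimensional transform on $\Z_N^2$ it is NP-complete, even when $N$ is square-free and the column set is known to tile. We also prove that the approximate problem is hard in one dimension, even when the length is a power of two. There is an absolute constant $\kappa_0>1$ such that the smallest condition number is NP-hard to approximate within any fixed factor below $\kappa_0$. The largest absolute determinant is NP-hard to approximate within $\exp(k^{1-\delta})$, for every fixed $\delta>0$. We do not settle the exact one-dimensional problem for arbitrary lengths.
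\end{abstract}

\begin{IEEEkeywords}
Discrete Fourier transforms, Interpolation, Spectral sets, Condition number, NP-completeness
\end{IEEEkeywords}

\section{Introduction}

This paper is about the following question.
\begin{itemize}
\item Given the frequencies present in a discrete signal, how hard is it to find the best places to sample it?
\end{itemize}
Take columns $0,1,2$ of the $16\times16$ Fourier matrix. No three rows of this submatrix are mutually orthogonal. Rows $0,5,11$ come close, since their normalized inner products are all below $0.14$ in modulus. So there are two versions of the question: whether a perfect choice of samples exists, and how good the best choice is.

Siripuram, Wu and Osgood \cite{SWO} expressed the first version as a maximum clique problem and showed that it is tractable when the length is a prime power. They pointed to other lengths, and to higher dimensions, as the cases left to understand. We show that tractability is lost in two dimensions, unless $\mathrm P=\mathrm{NP}$. For the second version it is lost already in their setting, the one-dimensional transform of prime power length.

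\subsection{Sampling, Conditioning, and the Main Results}

Let $\T=\mathbb R/\Z$ and $\omega_N=e^{2\pi i/N}$. For a set $\JJ\subset\Z^d$ of $k$ frequencies and a list $X=(\xi_1,\dots,\xi_k)$ of points of $\T^d$, repetitions allowed, put
\[
H=H(X,\JJ)=k^{-1/2}\left(e^{2\pi i\,\xi_a\cdot y}\right)_{1\le a\le k,\ y\in\JJ}.
\]
For $\II,\JJ$ in $\Z_N^d$ we write $H(\II,\JJ)$ for $H(\II/N,\JJ)$. Up to scaling, this matrix takes the Fourier coefficients of a signal with frequencies in $\JJ$ to its samples on $\II$. As in \cite{SWO}, we call $\II$ an \emph{orthogonal sampling set} for $\JJ$ if $H$ is unitary. A set $\JJ$ that has one is \emph{spectral}. We write $\JJ\oplus T=\Z_N^d$, and say that $\JJ$ \emph{tiles} with \emph{complement} $T$, if every element is uniquely a sum of an element of $\JJ$ and an element of $T$.

We measure the quality of the samples in three ways:
\[
\kappa=\frac{\sigma_{\max}(H)}{\sigma_{\min}(H)},\qquad
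\vol=|\det H|,\qquad
\Delta=\|HH^*-\Id\|=\|H^*H-\Id\|.
\]
Matrix norms are operator norms. The singular values of $H$ have mean square $1$, so they lie in $[\kappa^{-1},\kappa]$. Therefore
\begin{equation}\label{eq:measures}
\Delta\le\kappa^2-1,\qquad \kappa^{-k}\le\vol\le1.
\end{equation}

Our results all come from one reduction from graph $3$-coloring, which is NP-complete \cite{GJ}.

\begin{theorem}\label{thm:main}
There are an absolute constant $\kappa_0>1$ and a polynomial time algorithm with the following properties. Given a graph $\Gamma$, the algorithm produces a product $N$ of nine distinct primes, a set $\JJ\subset\Z^2\cap[0,4N)^2$ of $N$ points that are distinct modulo $N$, and a set $T\subset\Z_N^2$, such that:
\begin{enumerate}
\item[(a)] $\JJ\oplus T=\Z_N^2$;
\item[(b)] if $\Gamma$ is $3$-colorable, then $\JJ$ has an orthogonal sampling set in $\Z_N^2$;
\item[(c)] if $\Gamma$ is not $3$-colorable, then $\kappa(X,\JJ)\ge\kappa_0$ for every list $X$ of $N$ points of $\T^2$.
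\end{enumerate}
\end{theorem}

In the computational problems below, a frequency set is given by its indicator vector. Polynomial time thus means polynomial in the length of the transform.

\begin{corollary}\label{cor:2d}
Deciding whether $\JJ\subseteq\Z_N^2$ has an orthogonal sampling set is NP-complete. This remains so when $N$ is square-free and a tiling complement of $\JJ$ is part of the input.
\end{corollary}

For square-free $N$ the dimension cannot be lowered unless $\mathrm P=\mathrm{NP}$. Indeed, Tan and Zhang \cite{TZ} proved that a nonempty $\JJ\subseteq\Z_N$ is then spectral exactly when $|\JJ|$ divides $N$ and $\JJ$ is a complete residue system modulo $|\JJ|$.

Part (c) of Theorem \ref{thm:main} allows samples off the grid. This lets us carry the approximate problem down to one dimension.

\begin{theorem}\label{thm:1d}
Fix $0<\delta<\min(1/2,\kappa_0-1)$. Given $L$ and a set $\JJ\subseteq\Z_L$ of size $k$, and with $\II$ ranging over the $k$-element subsets of $\Z_L$, it is NP-hard to distinguish
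\begin{enumerate}
\item[(a)] $\min_\II\kappa(\II,\JJ)\le1+\delta$ from $\min_\II\kappa(\II,\JJ)\ge\kappa_0$;
\item[(b)] $\max_\II\vol(\II,\JJ)\ge1-\delta$ from $\max_\II\vol(\II,\JJ)\le\exp(-k^{1-\delta})$.
\end{enumerate}
Both statements remain true when $L$ is restricted to the powers of any fixed prime, or to the primes.
\end{theorem}

The constant $\kappa_0$ that we obtain is very close to $1$, and we have not tried to optimize it. The exponent $1-\delta$ in (b) cannot be replaced by a number greater than $1$ unless $\mathrm P=\mathrm{NP}$, because Nikolov's algorithm approximates the largest determinant within $e^{O(k)}$ \cite{Nik}.

\subsection{Related work}

Kolountzakis and Matolcsi \cite[Section 4]{KM1} raised the problem of recognizing spectral sets in finite groups efficiently, with cyclic groups as the main example. They proved a more general problem about difference sets NP-complete, and noted that this does not settle spectrality. We know of no published hardness result for spectrality itself.

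Most work on spectral sets concerns Fuglede's conjecture that they coincide with tiles \cite{Fug}. The conjecture holds in $\Z_{p^aq^b}$ \cite{SW,FK}, in $\Z_p^2$ \cite{IMP}, and in $\Z_{pq}^2$ \cite{FKS}, for distinct primes $p,q$. Tao \cite{Tao} disproved it in high dimensions. The closest predecessor of Corollary \ref{cor:2d} is the work of Zhang \cite{Zha}, who disproved both directions in dimension two. Our construction does not use his examples.

Choosing well-conditioned rows of a Fourier matrix is the pattern design problem of multicoset sampling \cite{VB}. For an \emph{arbitrary} input matrix, finding a submatrix of least condition number or greatest volume is NP-hard \cite{CM,IS}. Those reductions are free to design the entries of the matrix. Here only the length and the column set can be chosen.

We borrow two general ideas. Stacking several sets that have a common spectrum goes back to \cite{KM2}, and to Di\c t\u a's construction of Hadamard matrices \cite{Dita}. Forcing an unknown set to be the graph of a function, and then imposing constraints on the function one at a time, is the method of Greenfeld and Tao for tilings \cite{GT}. More specific tools are credited where they appear.

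Sections \ref{sec:tests} and \ref{sec:graph} encode a graph by sixteen frequency sets. Section \ref{sec:one} merges them into one and proves Theorem \ref{thm:main}. Section \ref{sec:1d} proves Theorem \ref{thm:1d}.

\section{Frequency Sets as Tests}\label{sec:tests}

Let $n$ be a product of distinct odd primes. Identify a sample in $\Z_n^2$ with its reductions modulo the primes $p\mid n$. Identify a frequency $y$ with the tuple $(y_p)$ for which $y=\sum_p(n/p)y_p$. Samples and frequencies then range over $\prod_p\FF_p^2$, and the Fourier kernel is the product of the kernels of the factors. We call the factor $\FF_p^2$ \emph{register} $p$. In any register, write
\[
\LL_s=\{(x,sx):x\in\FF_p\},\qquad \LL_\infty=\{0\}\times\FF_p,\qquad E=\LL_\infty^\perp=\FF_p\times\{0\}.
\]

A \emph{test} is a set of $n$ frequencies. A list $\II$ of $n$ samples \emph{passes} the test if $\Delta=0$, and \emph{nearly passes} it if $\Delta<1/4$. We will use repeatedly that every entry and every submatrix of $HH^*-\Id$ has norm at most $\Delta$.

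\subsection{Subgroups, splices, and stacks}

Consider a subgroup $K=\prod_p\LL_{\theta_p}^\perp$ as a test. Two rows of $H(\II,K)$ have inner product $1$ if the samples are congruent modulo $\prod_p\LL_{\theta_p}$, and $0$ otherwise. So passing and nearly passing both mean that $\II$ is a transversal of $\prod_p\LL_{\theta_p}$.

In particular, $\II$ passes the \emph{base test} $B=\prod_pE=\Z_n\times\{0\}$ exactly when it has the form
\begin{equation}\label{eq:graph}
\II=\Big\{\big(x_p,\phi_p(x)\big)_p:\ x=(x_p)\in\prod_p\FF_p\Big\}.
\end{equation}
Such an $\II$ passes $K$ exactly when the following map $\Phi_K$ is a permutation of $\prod_p\FF_p$: it replaces $x_p$ by $\phi_p(x)-\theta_px_p$ when $\theta_p\ne\infty$, and keeps $x_p$ when $\theta_p=\infty$.

Suppose $\theta_p=\infty$ for a particular $p$, and let $Y=\{(y,0):0\le y<p/2\}\subset E$. The \emph{splice} of $K$ at $p$ is the test
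\[
K[p]=\{y\in B:y_p\in Y\}\cup\{y\in K:y_p\notin Y\}.
\]
It detects any dependence on $x_p$, by a margin that does not shrink as $n$ grows.

\begin{lemma}\label{lem:splice}
Suppose that $\II$ passes $B$ and $K$. If none of the functions $\phi_{p'}$ with $\theta_{p'}\ne\infty$ depends on $x_p$, then $\II$ passes $K[p]$. Otherwise $\II$ does not nearly pass $K[p]$.
\end{lemma}

\begin{IEEEproof}
Write $x=(z,w)$ with $z=x_p$. Then $\Phi_K(z,w)=(z,\pi_z(w))$ for permutations $\pi_z$, and the condition in the lemma says that all the $\pi_z$ are equal. The inner product of rows $(z,w)$ and $(z',w')$ is
\[
\frac{1_{w=w'}}{p}\sum_{0\le y<p/2}\omega_p^{(z-z')y}
+\frac{1_{\pi_z(w)=\pi_{z'}(w')}}{p}\sum_{p/2<y<p}\omega_p^{(z-z')y}.
\]
If the $\pi_z$ are equal, this is $1_{w=w'}1_{z=z'}$. If not, then $\pi_{z+1}(w)\ne\pi_z(w)$ for some $z$ and $w$. The inner product of rows $(z+1,w)$ and $(z,w)$ then has modulus $1/(2p\sin(\pi/2p))>1/\pi>1/4$.
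\end{IEEEproof}

Next let $r\nmid n$ be an odd prime. Given tests $\JJ_y$ for $y\in\FF_r$, their \emph{stack} is $\bigcup_y\{(y,0)\}\times\JJ_y$. It is a test in $\Z_{rn}^2$.

\begin{lemma}\label{lem:stack}
Take the samples $((z,*),x)$ for $z\in\FF_r$ and $x\in\II$, with arbitrary starred entries. Their value of $\Delta$ for the stack is $\max_y\Delta(\II,\JJ_y)$. Also, if $T$ is a tiling complement of every $\JJ_y$, then $\LL_\infty\times T$ is a tiling complement of the stack.
\end{lemma}

\begin{IEEEproof}
The matrix for the stack is $(F\otimes\Id)\operatorname{diag}_y H(\II,\JJ_y)$, where $F$ is the unitary Fourier matrix of order $r$. This gives the first statement. For the second, the component of a sum in register $r$ determines both $y$ and the element of $\LL_\infty$. The rest is then determined because $\JJ_y$ tiles with $T$.
\end{IEEEproof}

\subsection{Storing bits in a slope}

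We will force some of the functions $\phi_t$ to be affine in $x_t$, using the following theorem of R\'edei and Megyesi; see \cite{LS} for a short proof.

\begin{lemma}\label{lem:redei}
Let $t$ be an odd prime. If $\phi:\FF_t\to\FF_t$ is not affine, then the quotients $(\phi(x)-\phi(x'))/(x-x')$, $x\ne x'$, take at least $(t+3)/2$ values.
\end{lemma}

The slope of an affine function will hold a string of bits. Let $\eta$ be the Legendre symbol of the register in question. The next lemma is a standard consequence of Weil's bound, as in \cite{GS}. Its proof is in the Appendix.

\begin{lemma}\label{lem:weil}
Let $m\ge1$ and let $t>(m+2)^24^{m+2}$ be prime. For every $w\in\{\pm1\}^m$ there is an $s\in\FF_t$ with
\[
\eta(s-1)=-1,\qquad\eta(s)=1,\qquad\eta(s+j)=w_j\quad(1\le j\le m).
\]
\end{lemma}

Fix one such slope $s=s_t(w)$ for each $w$. We call it a \emph{code slope}, and we call $w_j$ its $j$th \emph{bit}. Bits in different registers can be compared.

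\begin{lemma}\label{lem:compare}
Let $t,t'$ be two registers as in Lemma \ref{lem:weil}, and let $1\le j\le m$. There are two explicit \emph{comparison tests} with the following property. Let $\II$ be as in \eqref{eq:graph}. Suppose that, whenever the $x_p$ with $p\ne t,t'$ are fixed, we have
\[
\phi_t=sx_t+o,\qquad\phi_{t'}=s'x_{t'}+o',
\]
where the code slopes $s,s'$ and the intercepts $o,o'$ depend only on the fixed variables. If the $j$th bits of $s$ and $s'$ always agree, then $\II$ passes both tests. Otherwise there is one that it does not nearly pass.
\end{lemma}

\begin{IEEEproof}
Let $(\rho,\rho')$ be $(0,-1)$ for the first test and $(-1,0)$ for the second. For $y\in\FF_t$ and $y'\in\FF_{t'}$ define the integers
\[
\alpha(y')=\begin{cases}j&\text{if }\eta(y')=-1,\\ \rho&\text{otherwise,}\end{cases}
\qquad
\beta(y)=\begin{cases}j&\text{if }\eta(y)=-1,\\ \rho'&\text{otherwise.}\end{cases}
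\]
In registers $t,t'$ take the $tt'$ points $\big((\alpha(y')y,y),(\beta(y)y',y')\big)$. The test is the product of this set with $E$ in every other register.

Rows that differ in some $x_p$ with $p\ne t,t'$ are orthogonal, so $HH^*$ is block diagonal. Fix those variables and put
\begin{equation}\label{eq:psi}
\Psi(y,y')=(\Psi_1,\Psi_2)=\big((s+\alpha(y'))y,\ (s'+\beta(y))y'\big).
\end{equation}
The corresponding block is $AA^*$, where $A$ is the square matrix with entries $(tt')^{-1/2}\omega_t^{x_t\Psi_1}\omega_{t'}^{x_{t'}\Psi_2}$. (The intercepts only multiply columns by phases.) If $\Psi$ is a permutation, then $A$ is unitary. If it is not, then $A$ has two equal columns and $\Delta\ge1$.

The multipliers in \eqref{eq:psi} are nonzero, so $\Psi$ permutes each of the axes $y=0$ and $y'=0$. The remaining points form four classes according to $\eta(y)=(-1)^a$ and $\eta(y')=(-1)^{a'}$. On each class $\Psi$ multiplies by constants, and so maps it bijectively onto a class. The induced map on $\FF_2^2$ is
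\[
(a,a')\longmapsto(a+\lambda a',\ a'+\lambda'a)+\text{constant}.
\]
Here $\lambda=1$ exactly when $\eta(s+j)\ne\eta(s+\rho)$, and $\lambda'=1$ exactly when $\eta(s'+j)\ne\eta(s'+\rho')$. The map is bijective unless $\lambda=\lambda'=1$. So the first test excludes exactly the pair of bits $(-1,+1)$, and the second excludes exactly $(+1,-1)$.
\end{IEEEproof}

The map $\Psi$ is a variant, with two moduli, of the quadratic orthomorphisms of a finite field \cite{Ev}.

\section{Encoding a Graph}\label{sec:graph}

Let $\Gamma$ be a simple graph with vertex set $\Z_v$, where $v\ge2$.

\subsection{Arrays of records}

A \emph{label} is a pair $(u,c)$ consisting of a vertex and a color in $\{1,2,3\}$. A \emph{record} consists of two labels $(u,c),(u',c')$ and two flags $f,f'\in\{\pm1\}$, subject to four rules:
\[
\begin{aligned}
u=u'&\ \Longrightarrow\ c=c', &\qquad f=1&\ \Longrightarrow\ u'=u+1,\\
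uu'\text{ is an edge}&\ \Longrightarrow\ c\ne c', &\qquad f'=1&\ \Longrightarrow\ u'=u.
\end{aligned}
\]
Write a record as a string in $\{\pm1\}^m$, where $m=2\lceil\log_23v\rceil+2$, with a separate field for each label and each flag.

Choose distinct primes $t_0,\dots,t_4>(m+2)^24^{m+2}$, and then distinct primes $q,q'>v\max_it_i$. By Bertrand's postulate all can be taken polynomially bounded in $v$.

An \emph{array} is a $q\times q'$ matrix of records. It is \emph{consistent} if the first label depends only on the row and the second only on the column. It is \emph{balanced} if the number of entries with $f=-1$ in each row is divisible by $t_3$, and the number with $f'=-1$ in each column is divisible by $t_4$. The purpose of these divisibility conditions is to force every vertex to appear.

\begin{lemma}\label{lem:array}
A balanced array can always be constructed in polynomial time. A balanced consistent array exists if and only if $\Gamma$ is $3$-colorable.
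\end{lemma}

\begin{IEEEproof}
Number the rows and columns from $0$. In each entry let $u$ and $u'$ be the row and column numbers modulo $v$. Each vertex then belongs to at least $t_3$ columns and at least $t_4$ rows. In each row set $f=1$ in exactly $(q'\bmod t_3)$ entries, all with $u'=u+1$. In each column set $f'=1$ in exactly $(q\bmod t_4)$ entries, all with $u'=u$. Set the other flags to $-1$. Taking $(c,c')=(1,1)$ when $u=u'$, and $(1,2)$ otherwise, gives a balanced array. Taking the colors from a proper coloring gives a balanced consistent one.

Conversely, take a balanced consistent array. Let $U$ and $U'$ be the sets of vertices labeling its rows and columns. Since $t_3\nmid q'$, every row has an entry with $f=1$. Likewise every column has an entry with $f'=1$. Hence $U+1\subseteq U'\subseteq U$, and so $U=U'=\Z_v$. By the rule for $u=u'$, all rows and columns with a given vertex carry the same color. By the rule for edges, this coloring is proper.
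\end{IEEEproof}

\subsection{The tests for a graph}

We use the seven registers $q,q',t_0,\dots,t_4$. The variables $x_q$ and $x_{q'}$ index the rows and columns of an array. The other five are \emph{data registers}, with the following roles.
\[
\begin{array}{c|c|c}
\text{register }t&\text{field stored}&\text{permitted variables}\\ \hline
t_0&\text{whole record}&x_t,\ x_q,\ x_{q'}\\
t_1&(u,c)&x_t,\ x_q\\
t_2&(u',c')&x_t,\ x_{q'}\\
t_3&f&x_t,\ x_q,\ x_{q'}\\
t_4&f'&x_t,\ x_q,\ x_{q'}
\end{array}
\]
For a record $w$, let $w^t$ be $w$ with all bits outside the field of $t$ set to $1$. Let $S_t$ be the set of code slopes $s_t(w^t)$, as $w$ ranges over the records. Then $0\notin S_t$ and $|S_t|\le2^m<t/2$. Let $\sigma\in S_{t_3}$ and $\sigma'\in S_{t_4}$ be the slopes that store $f=-1$ and $f'=-1$.

The tests are as follows. Each subgroup has the factor $E$ in every register not mentioned.
\begin{enumerate}
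\item The base test $B$.
\item For each data register $t$ and each $\theta\in\FF_t\setminus S_t$, the subgroup $K_{t,\theta}$ with factor $\LL_\theta^\perp$ in register $t$.
\item For each data register $t$ and each variable $x_p$ not permitted to it, the splice $K_{t,0}[p]$.
\item For each $t\in\{t_1,\dots,t_4\}$ and each bit position $j$ in its field, the two comparison tests for $t_0$, $t$ and $j$.
\item The subgroup $C$ with factors $\LL_0^\perp$ in register $q'$ and $\LL_\sigma^\perp$ in register $t_3$. Likewise the subgroup $C'$ with factors $\LL_0^\perp$ in register $q$ and $\LL_{\sigma'}^\perp$ in register $t_4$.
\end{enumerate}
All can be listed in polynomial time, the code slopes being found by exhaustive search.

\begin{proposition}\label{prop:many}
If some list nearly passes all these tests, then $\Gamma$ is $3$-colorable. If $\Gamma$ is $3$-colorable, then some list passes them all. For every $\Gamma$, the tests have a common tiling complement that can be found in polynomial time.
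\end{proposition}

\begin{IEEEproof}
\emph{From samples to a coloring.} Suppose $\II$ nearly passes every test. Then it passes the subgroup tests, and has the form \eqref{eq:graph}. By Lemma \ref{lem:splice}, $\phi_t$ depends only on its permitted variables, for each data register $t$.

Fix $x_q$ and $x_{q'}$. The tests $K_{t,\theta}$ say that $\phi_t-\theta x_t$ is injective in $x_t$ for every $\theta\notin S_t$. Thus all difference quotients of $\phi_t$ lie in $S_t$. By Lemma \ref{lem:redei}, $\phi_t$ is affine in $x_t$, with slope in $S_t$.

The slopes in register $t_0$ define an array. By Lemma \ref{lem:compare}, the slopes in the other data registers store the corresponding fields of its entries. The restrictions on the variables of $\phi_{t_1}$ and $\phi_{t_2}$ then make the array consistent.

Now fix all variables except $x_{q'}$ and $x_{t_3}$. This fixes a row. Since $\Phi_C$ is a permutation, the function
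\begin{equation}\label{eq:count}
(x_{q'},x_{t_3})\longmapsto\phi_{t_3}-\sigma x_{t_3}
\end{equation}
takes each value exactly $q'$ times. An entry of the row with $f=1$ contributes each value once. An entry with $f=-1$ contributes one value, its intercept, $t_3$ times. So the number of entries with $f=1$ is congruent to $q'$ modulo $t_3$, and the number with $f=-1$ is divisible by $t_3$. The test $C'$ does the same for columns. The array is balanced, and Lemma \ref{lem:array} gives a coloring.

\emph{From an array to samples.} Take any balanced array. Let $w$ be its entry at $(x_q,x_{q'})$, and put $\phi_t=s_t(w^t)x_t+o_t(x_q,x_{q'})$ in each data register. In each row, choose the intercepts $o_{t_3}$ of the entries with $f=-1$ to take every value in $\FF_{t_3}$ equally often. In each column, do the same for $o_{t_4}$ and the entries with $f'=-1$. Set all other intercepts to $0$.

In each row, \eqref{eq:count} now takes each value exactly $q'$ times. Number the preimages of each value by $\FF_{q'}$, and let $\phi_{q'}(x_q,x_{q'},x_{t_3})$ be that number. This makes $\Phi_C$ a permutation. Define $\phi_q(x_q,x_{q'},x_{t_4})$ in the same way for $C'$.

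The resulting $\II$ passes $B$, $C$ and $C'$. It passes each $K_{t,\theta}$ because its slopes lie in $S_t$, and it passes the comparison tests by Lemma \ref{lem:compare}. If the array is consistent, it also passes the splices, by Lemma \ref{lem:splice}. This proves the second statement.

\emph{The complement.} Build $\II$ as above from any balanced array, consistent or not, and rotate every register by a quarter turn:
\[
T=\Big\{\tau(x)=\big(-\phi_p(x),x_p\big)_p:\ x\in\prod_p\FF_p\Big\}.
\]
By counting, it suffices to show that a sum $y+\tau(x)$, with $y$ in a given test, determines $x$.

The rotation takes $\LL_\theta$ to $\LL_\theta^\perp$. So $T$ is a transversal of each subgroup test, which settles those tests.

For a splice $K_{t,0}[p]$, the second coordinates of the sum give every variable except $x_t$. The function $\phi_p$ does not involve $x_t$: either $p$ is another data register, or $p\in\{q,q'\}$ and $t\in\{t_1,t_2\}$. So the sum determines $y_p$. This tells us which of the subgroups $B$ and $K_{t,0}$ supplies $y$, and we are back in the previous case.

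For a comparison test, the sum gives all variables outside the two registers compared, and hence the two slopes and intercepts. In each of these registers apply the form $(g_1,g_2)\mapsto g_1+sg_2$, where $s$ is its slope, and add the intercept. The result is the value of $\Psi$ in \eqref{eq:psi}. The bits agree, so $\Psi$ is a permutation. We therefore recover the components of $y$ in these registers, and then the last two variables.
\end{IEEEproof}

\subsection{Sixteen tests are enough}

Merging tests in the next section will cost a factor that depends on their number. To keep the gap constant, we first make that number constant.

\begin{proposition}\label{prop:sixteen}
From $\Gamma$ one can construct, in polynomial time, a product $n$ of eight distinct primes and sixteen tests in $\Z_n^2$ for which the three statements of Proposition \ref{prop:many} hold. One of the tests is $\Z_n\times\{0\}$. The primes may be required to exceed any given constant.
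\end{proposition}

\begin{IEEEproof}
Choose a polynomially bounded prime $r$ larger than $q$, $q'$ and the number of tests above. Let $K$ range over the seven subgroups $K_{t_0,0},\dots,K_{t_4,0},C,C'$. With $r$ as an eighth register, take the base test $E\times B$, the seven subgroups $E\times K$, the seven splices $(E\times K)[r]$, and one stack in which every old test occurs.

All sixteen are stacks of old tests. By Lemma \ref{lem:stack} they have a common complement, and some list passes them all when $\Gamma$ is $3$-colorable.

Suppose a list nearly passes all sixteen. It has the form \eqref{eq:graph}. By Lemma \ref{lem:splice}, none of $\phi_{t_0},\dots,\phi_{t_4},\phi_{q'},\phi_q$ depends on $x_r$. So the list has the form in Lemma \ref{lem:stack}, for a single list $\II$ in the old registers. Applied to the last stack, that lemma shows that $\II$ nearly passes every old test. Hence $\Gamma$ is $3$-colorable.

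Only lower bounds on the primes were needed for correctness, which gives the last assertion.
\end{IEEEproof}

\section{A Single Frequency Set in Two Dimensions}\label{sec:one}

It remains to merge the tests and to deal with samples off the grid. The merging follows a fixed pattern, whose existence is proved in the Appendix.

\begin{lemma}\label{lem:pattern}
There are an odd prime $\ell$, a complete residue system $R\subset\{0,\dots,2\ell-1\}$ modulo $\ell$, and a map $\gamma:R\to\{1,\dots,24\}$ with the following property. For all $j,j'\in\{1,\dots,24\}$ and $0<h<\ell$, there are $y,y+h\in R$ with $\gamma(y)=j$ and $\gamma(y+h)=j'$.
\end{lemma}

Fix $\ell,R,\gamma$ once and for all. They do not depend on $\Gamma$.

\subsection{Proof of Theorem \ref{thm:main}}

Apply Proposition \ref{prop:sixteen} with all primes greater than $\ell$, and put $N=\ell n$. Lift the sixteen tests to sets $F_1,\dots,F_{16}\subset\{0,\dots,n-1\}^2$, with $F_1=\{0,\dots,n-1\}\times\{0\}$.

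We add eight more sets, whose job is to hold the samples near a grid. Let $M$ be the power of two with $n/2<M\le n$. Take a Golay pair \cite{Gol}: polynomials $A_1,A_2$, each with $M$ coefficients equal to $\pm1$, such that
\begin{equation}\label{eq:golay}
|A_1(z)|^2+|A_2(z)|^2=2M\qquad(|z|=1).
\end{equation}
Such pairs are obtained from $(1,1)$ by the doubling step $(A_1,A_2)\mapsto(A_1+z^MA_2,\,A_1-z^MA_2)$. The positions of the positive coefficients and of the negative coefficients, in each polynomial, give four subsets $P\subseteq F_1$. Let $F_{17},\dots,F_{24}$ be the sets
\begin{equation}\label{eq:moved}
(F_1\setminus P)\cup(P+n\mathbf e),\qquad \mathbf e\in\{(1,0),(0,1)\}.
\end{equation}
Each reduces to $F_1$ modulo $n$. Define
\[
\JJ=\bigcup_{y\in R}\big((ny,0)+\ell F_{\gamma(y)}\big)\subset[0,4N)^2.
\]
Modulo $N$, this is a stack of the sixteen tests along the new register $\ell$. Parts (a) and (b) follow from Proposition \ref{prop:sixteen} and Lemma \ref{lem:stack}.

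For (c), we show that there is an absolute constant $\eps>0$ such that
\begin{equation}\label{eq:gap}
\Delta(X,\JJ)\le\eps\ \text{ for some list $X$ of $N$ points of $\T^2$}\quad\Longrightarrow\quad\Gamma\text{ is $3$-colorable}.
\end{equation}
By \eqref{eq:measures} we can then take $\kappa_0=\sqrt{1+\eps}$. Let $X=(\xi_1,\dots,\xi_N)$ be such a list. Translating $X$ multiplies columns by phases, so we may assume $\xi_1=0$.

\emph{Step 1: The same samples work for every arrangement of the sets.} For any $c:\{0,\dots,\ell-1\}\to\{1,\dots,24\}$, let
\[
\JJ_c=\bigcup_{y=0}^{\ell-1}\big((ny,0)+\ell F_{c(y)}\big).
\]
For $H=H(X,\JJ_c)$, the $(y,y')$ block of $H^*H-\Id$ depends only on $c(y)$, $c(y')$ and $y'-y$. By Lemma \ref{lem:pattern}, it also occurs as a block of the corresponding matrix for $\JJ$. This includes the diagonal blocks, since $\gamma$ is onto. Each block therefore has norm at most $\eps$, and
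\begin{equation}\label{eq:all}
\Delta(X,\JJ_c)\le\ell\eps\qquad\text{for every }c.
\end{equation}

\emph{Step 2: Every sample is near the grid.} Fix $\mathbf e$ and put $u_a=e^{2\pi iN\xi_a\cdot\mathbf e}$. Compare the arrangement $c\equiv1$ with the one in which the set at $y=0$ is replaced by \eqref{eq:moved}. The difference of the two matrices $HH^*$ has entries
\[
\frac{u_a\overline{u_b}-1}{N}\sum_{(j,0)\in P}z_{ab}^{\,j},\qquad\text{where } z_{ab}=e^{2\pi i(\xi_a-\xi_b)\cdot(\ell,0)}.
\]
By \eqref{eq:all} it has norm at most $2\ell\eps$. Subtract the two such matrices belonging to $A_\nu$, for $\nu=1,2$. We find that the matrix with entries $(u_a\overline{u_b}-1)A_\nu(z_{ab})/N$ has norm at most $4\ell\eps$. Now add the squared lengths of row $a$ for the two values of $\nu$. By \eqref{eq:golay}, and since $2M>N/\ell$,
\[
\frac1N\sum_b|u_a-u_b|^2\le\frac{N}{2M}\cdot32\ell^2\eps^2\le32\ell^3\eps^2\qquad\text{for every }a.
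\]
The triangle inequality for the root mean square over $b$ gives $|u_a-u_1|\le12\ell^{3/2}\eps$. We have $u_1=1$, and $|e^{2\pi i\theta}-1|\ge4|\theta|$ for $|\theta|\le1/2$. Using both choices of $\mathbf e$, we obtain
\[
N\xi_a=x_a+d_a,\qquad x_a\in\Z^2,\qquad\|d_a\|_\infty\le\rho:=3\ell^{3/2}\eps.
\]

\emph{Step 3: Rounding.} Fix $j\le16$ and take $c\equiv j$, so that $\JJ_c\subset[0,2N)^2$. Let $H=H(X,\JJ_c)$, and let $H'$ be the matrix for the rounded samples $x_a/N$. For $\nu=1,2$, let $D_\nu$ be the diagonal matrix of $\nu$th coordinates of the $d_a$. Let $V_\nu$ be the diagonal matrix of $\nu$th coordinates of the points of $\JJ_c/N$. Expanding the exponential, as in the perturbation argument of Duffin and Eachus \cite{DE}, gives
\[
H'=\sum_{g,h\ge0}\frac{(-2\pi i)^{g+h}}{g!\,h!}\,D_1^gD_2^h\,H\,V_1^gV_2^h.
\]
Since $\|D_\nu\|\le\rho$ and $\|V_\nu\|\le2$,
\[
\|H'-H\|\le(e^{8\pi\rho}-1)\sqrt{1+\ell\eps}.
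\]
This bound and \eqref{eq:all} involve only $\eps$ and the constant $\ell$. So a sufficiently small absolute $\eps$ ensures $\|H'H'^*-\Id\|<1/4$ for all $j\le16$.

Among the $\ell n$ points $x_a$, choose $n$ whose first coordinates agree modulo $\ell$. Let $\II$ be the list of their reductions modulo $n$. For two of these points, the entry of $H'H'^*$ is $n^{-1}\sum_{w\in F_j}\omega_n^{(x_a-x_b)\cdot w}$. Thus $H(\II,F_j)H(\II,F_j)^*$ is a principal submatrix of $H'H'^*$. It follows that $\II$ nearly passes all sixteen tests, and Proposition \ref{prop:sixteen} shows that $\Gamma$ is $3$-colorable. This proves \eqref{eq:gap} and the theorem. \hfill$\blacksquare$

\subsection{Cliques, Lov\'asz numbers, and Fuglede's conjecture}

Theorem \ref{thm:main} gives the hardness in Corollary \ref{cor:2d}. The problem is in NP because orthogonality can be checked exactly. Rows $x$ and $x'$ are orthogonal precisely when the $N$th cyclotomic polynomial divides $\sum_{y\in\JJ}z^{(x-x')\cdot y\bmod N}$.

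The \emph{difference graph} $\G$ of \cite{SWO} joins two samples when their rows are orthogonal. Orthogonal sampling sets are its cliques of size $|\JJ|$. The Lov\'asz number $\vartheta(\G^c)$ is an upper bound for the clique number. It is at most $|\JJ|$, by an argument in \cite{SWO} that applies unchanged to $\Z_N^2$.

On our instances $\vartheta(\G^c)=|\JJ|$, whether or not $\Gamma$ is $3$-colorable. To see this, let $\widehat T(x)=|T|^{-1}\sum_{\tau\in T}\omega_N^{x\cdot\tau}$, and consider the matrix with entries $N^{-2}|\widehat T(x-x')|^2$. It is positive semidefinite, has trace $1$, and has entry sum $N^2/|T|=|\JJ|$. Because $\JJ$ tiles with $T$, it vanishes on the edges of $\G^c$. The lower bound follows from \cite[Theorem 4]{Lov}.

There is also a consequence in the plane. By \cite[Theorem 4.2]{KM2}, the domain $\JJ+[0,1)^2$ has an orthogonal basis of exponentials if and only if $H(X,\JJ)$ is unitary for some $X$ in $\T^2$. Theorem \ref{thm:main} therefore gives the following.

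\begin{corollary}
It is NP-hard to decide whether a finite union of unit lattice squares, not necessarily connected, has an orthogonal basis of exponentials. This remains so when a periodic tiling of $\mathbb R^2$ by its translates is part of the input.
\end{corollary}

Fuglede's conjecture would have made the answer ``yes'' for every such tile.

\section{Nearly Orthogonal Interpolation in One Dimension}\label{sec:1d}

A sufficiently long one-dimensional transform can imitate one in two or three dimensions. The device is the usual Kronecker substitution.

\begin{lemma}\label{lem:flat}
Let $d\le3$, and let $\JJ\subset\{0,\dots,W-1\}^d$ have $k$ points. Put $Q=60Wk^3$, let $L\ge Q^d$ be any integer, and set
\[
\JJ^\flat=\{y_1+Qy_2+\dots+Q^{d-1}y_d:\ y\in\JJ\}\subset\Z_L.
\]
For every $k$-element set $\II\subset\Z_L$, the matrix $H(\II,\JJ^\flat)$ equals $H(X,\JJ)$ for some list $X$ in $\T^d$. Conversely, if some $H(X,\JJ)$ is unitary, then $\kappa(\II,\JJ^\flat)\le1+k^{-2}$ for some such $\II$.
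\end{lemma}

\begin{IEEEproof}
The sample $x\in\Z_L$ gives the same row as the point $(x/L)(1,Q,\dots,Q^{d-1})\in\T^d$. This proves the first statement.

For the second, let $\xi\in[0,1)^d$ be a point of $X$. Consider the numbers in $[0,1)$ whose first $d$ digits in base $Q$ are the first digits of the $d$ coordinates of $\xi$. They form a half-open interval of length $Q^{-d}$, which contains some $x/L$. The point of $\T^d$ associated with $x$ is within $1/Q$ of $\xi$ in each coordinate.

Replace every point of $X$ in this way. Each entry of $H$ changes by at most $2\pi dW/(Q\sqrt k)$. So $H$ changes in norm by at most $\beta=2\pi dW\sqrt k/Q\le1/(3k^2)$. The new matrix has condition number at most $(1+\beta)/(1-\beta)\le1+k^{-2}$. In particular, the chosen samples are distinct.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:1d}]
Take $N$ and $\JJ$ from Theorem \ref{thm:main}. By adding isolated vertices to $\Gamma$ we may assume $N\ge1/\delta$. In each use of Lemma \ref{lem:flat}, take $L$ to be the least length of the required kind with $L\ge Q^d$. It is polynomially bounded in $Q$.

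For (a), apply Lemma \ref{lem:flat} to $\JJ$, with $d=2$ and $W=4N$. If $\Gamma$ is $3$-colorable, some $\II$ has $\kappa\le1+N^{-2}\le1+\delta$. If not, every $\II$ has $\kappa\ge\kappa_0$.

For (b), take $\eps$ from \eqref{eq:gap} and a polynomially bounded integer $D\ge(32N^5/\eps^2)^{1/\delta}$. Apply Lemma \ref{lem:flat} to
\[
\JJ'=\JJ\times\{0,\dots,D-1\}\subset\Z^3,\qquad k=ND,\qquad W=\max(4N,D).
\]
If $\Gamma$ is $3$-colorable, a product of sampling sets gives a unitary matrix for $\JJ'$. By the lemma and \eqref{eq:measures}, some $\II$ then has $\vol\ge(1+k^{-2})^{-k}\ge1-1/k\ge1-\delta$.

Suppose $\Gamma$ is not $3$-colorable, and take any $k$ points of $\T^3$. In the third coordinate, place $D$ equally spaced arcs, each of length $(1-\frac1{2N})/D$. By averaging over rotations, we can arrange that they contain at least $k-D/2$ of the points.

Consider any $N$ points in one arc, and project them to $\T^2$. By \eqref{eq:gap}, two of their rows for $\JJ$ have inner product at least $\eps/N$ in modulus. Passing to $\JJ'$ multiplies this modulus by
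\[
\left|\frac{\sin\pi D\theta}{D\sin\pi\theta}\right|\ge1-D|\theta|\ge\frac1{2N},
\]
where $\theta$ is the difference of the third coordinates within the arc, and the quotient is $1$ at $\theta=0$. Here we used $\sin\pi z\ge\pi z(1-z)$ for $0\le z\le1$.

Remove such pairs for as long as some arc holds $N$ points. At the end at most $k-D$ points remain in the arcs. We have therefore found at least $D/4$ disjoint pairs of rows, each with inner product at least $\eps/(2N^2)$ in modulus. By Fischer's inequality, the determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks. Apply this to $HH^*$, with these pairs and the remaining single rows as blocks:
\[
\vol^2\le\Big(1-\frac{\eps^2}{4N^4}\Big)^{D/4}\le\exp\Big(-\frac{\eps^2k}{16N^5}\Big)\le\exp(-2k^{1-\delta}).
\]
By Lemma \ref{lem:flat}, this bound holds for every $\II\subset\Z_L$.
\end{IEEEproof}

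\section{Conclusion and open problems}

A two-dimensional frequency set can force its orthogonal sampling sets to encode a coloring of an arbitrary graph. The encoding tolerates a fixed amount of error and samples off the grid. It therefore survives in one dimension, even at the prime power lengths where exact orthogonality is easy to decide.

The passage to one dimension in Lemma \ref{lem:flat} is only approximate. So our argument does not answer the cyclic case of the question in \cite{KM1,SWO}.

\begin{problem}
Is it NP-complete to decide whether $\JJ\subseteq\Z_N$ has an orthogonal sampling set, for arbitrary $N$?
\end{problem}

Our exact construction relies on distinct primes, notably on $t_3\nmid q'$ in Lemma \ref{lem:array}.

\begin{problem}
What is the complexity of the exact problem in $\Z_N^2$ when $N$ is a power of two?
\end{problem}

Finally, the proof of \eqref{eq:gap} is a perturbation argument. It does not rule out an efficient algorithm that comes within a factor of, say, two of the best condition number.

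\begin{problem}
Is the smallest condition number of a square Fourier submatrix with prescribed columns NP-hard to approximate within every constant factor?
\end{problem}

\appendices
\section{Proofs of Lemmas \ref{lem:weil} and \ref{lem:pattern}}

\begin{IEEEproof}[Proof of Lemma \ref{lem:weil}]
Put $h=m+2$, $w_{-1}=-1$ and $w_0=1$. Weil's bound \cite[Theorem 5.41]{LN} gives $|\sum_s\eta(g(s))|\le(\deg g-1)\sqrt t$ for every monic, nonconstant, square-free $g\in\FF_t[s]$. Expanding the product,
\[
\sum_{s\in\FF_t}\ \prod_{j=-1}^m\big(1+w_j\eta(s+j)\big)\ge t-2^h(h-1)\sqrt t>2^h\sqrt t>h2^h.
\]
The $h$ values of $s$ for which some $s+j$ vanishes contribute at most $h2^h$. So the product is positive at some other $s$, and this $s$ has the required signs.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:pattern}]
For each residue modulo $\ell$, independently and uniformly, choose one of its two lifts and a value of $\gamma$. Fix $j,j',h$. The pairs $(y,y+h)$ with $0\le y<\ell$ reduce modulo $\ell$ to the edges of an $\ell$-cycle. So $(\ell-1)/2$ of them involve disjoint residues. Each of these lies in $R$ with values $j,j'$ with probability $48^{-2}$, independently of the others. The probability that some $j,j',h$ is missed is at most $24^2\ell(1-48^{-2})^{(\ell-1)/2}$. This is less than $1$ for a large prime $\ell$.
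\end{IEEEproof}

\end{document}
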